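# The Small Gain Theorem Is Tight for Decentralized Adaptive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A single adaptive loop can tolerate far more model misspecification than the small gain theorem predicts. We ask whether this remains true for $N$ unknown linear plants that have separate controllers and are coupled through the misspecification. Let $\gamma_\star$ be the best $\ell_2$-gain achievable on one plant from a given compact class, and let $h$ be the gain of the coupling. We prove that the small gain bound $h=1/\gamma_\star$ is an exact threshold.

Below it, the optimal gain of the network converges to $\gamma_\star/(1-h\gamma_\star)$. Above it, **every** deterministic control algorithm has infinite gain once enough copies of it are coupled. If the nodes may run different algorithms, finite gain is possible up to the margin of known plants, but the optimal gain is $2^{2^{\Theta(N)}}$. For identity input matrices, broadcasting one number per step lowers this to $2^{\Theta(N)}$. For scalar plants with large parametric uncertainty, the infinite and doubly exponential lower bounds persist on sparse graphs.

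## 1 Introduction

The small gain theorem (Zames, 1966) says that a loop of gain $\gamma$ tolerates unmodeled feedback of gain $h<1/\gamma$. The guarantee composes. Any number of such loops can be designed separately and then coupled, and the same condition protects the whole network.

For adaptive control the guarantee is weak, since the gain can be forced to be exponential in the dimension (Chen and Hazan, 2021). Chen, Ghai, Hazan and Megretski (2021) showed that one loop can do much better. Their efficient controller for fully actuated plants of dimension $d$ tolerates $h=\Omega(1/\sqrt d)$, however large the parametric uncertainty. For scalar plants, they show that least squares tolerates every $h<1/2$.

In a large system, much of what one loop leaves unmodeled is the influence of other loops, which are adapting too. This changes the problem. A lone controller can make its own state large enough to dominate the disturbance, and then trust its data. A node in a network cannot tell whether another node's state is larger still.

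### 1.1 Our contributions

We consider $N$ plants

$$x^i_{t+1}=A_ix^i_t+B_iu^i_t+w^i_t+f^i_t,\qquad i=1,\dots,N. \tag{1}$$

Each pair $(A_i,B_i)$ is an unknown member of a known class $\Theta$, and $f$ is an adversarial disturbance. The coupling $w$ obeys the misspecification bound of Chen et al. (2021), $\|w_{1:t}\|\le h\|x_{1:t}\|$, applied to the stacked signals. Controller $i$ sees only $x^i$. Our question is:

*Can adaptive controllers that do not communicate be robust beyond the small gain theorem, and at what cost in $\ell_2$-gain?*

We answer it for every compact class of stabilizable plants with injective input matrices, whether fully actuated or not. Let $\gamma_\star$ be the optimal gain for one unknown plant, and let $\gamma_0$ be the worst $\mathcal H_\infty$ level of a known plant in the class. For large $N$, the optimal gain of the network is as follows.

| Controller | $h<1/\gamma_\star$ | $1/\gamma_\star<h<1/\gamma_0$ |
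|---|---|---|
| Same local algorithm at all nodes | $\to\gamma_\star/(1-h\gamma_\star)$ | $\infty$ |
| Arbitrary local algorithms | $\to\gamma_\star/(1-h\gamma_\star)$ | $2^{2^{\Theta(N)}}$ |
| Centralized, with $B=I$ | $O(1)$ | $2^{\Theta(N)}$ |

- The first row is a converse to the small gain theorem that covers all deterministic adaptive controllers. For the class of Chen et al. (2021), with $\|A\|\le M$, it shows that no algorithm keeps a margin above $M^{1-d}$ under replication.
- The second row includes an explicit algorithm that reaches the margin of known plants without communication. It is an exhaustive search, and the doubly exponential gain that results is unavoidable.
- The lower bounds in these two rows do not need dense coupling. For scalar plants with large $M$, they hold on every connected graph of bounded degree and minimum degree three.

### 1.2 Related work

**Adaptive Control with Finite Gain.** Cusumano and Poolla (1988) obtain finite gain by searching through candidate controllers. Our algorithm borrows this idea and adds a way to coordinate the search without communication. The number $\gamma_\star$ is the value of the minimax adaptive control problem (Vinnicombe, 2004; Rantzer, 2021). Our results identify its reciprocal as an exact robustness margin.

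**Converse Small Gain Theorems.** Shamma (1991) proves that the small gain condition is necessary for nonlinear systems with fading memory. See also Khong and van der Schaft (2018). From this literature we take the idea of chaining worst-case inputs separated by long pauses. Adaptive loops need not have fading memory, and the results of Chen et al. (2021) show that the converse is false for a single adaptive loop.

**Decentralized Adaptive Control.** Classical results give sufficient conditions for particular schemes. They require weak coupling (Ioannou, 1986; Hill et al., 1988), or use high gain against suitably structured coupling in continuous time (Gavel and Šiljak, 1989). Zhang et al. (2000) allow strong static interactions but weak dynamic ones. Recent designs use data from neighbors (Yu et al., 2022; Renganathan, Rantzer and Kjellqvist, 2023). We know of no earlier exact coupling threshold, or superexponential lower bound, that holds for all decentralized adaptive controllers.

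**Lower Bound Techniques.** Disturbances that make one plant imitate another are standard; see Renganathan, Iannelli and Rantzer (2023). We use Ramsey's theorem to remove timing information, much as Naor and Stockmeyer (1995) use it to remove the values of identifiers. The centralized bound uses a scalar version of the barrier method of Batson et al. (2012).

### 1.3 Structure of the paper

Sec. 2 fixes the model, and Sec. 3 states the algorithm and the theorems. Sec. 4 derives the main lower bound from five lemmas, which are proved in App. A. App. B analyzes the algorithm and the regime below the threshold. App. C treats centralized control, and App. D treats sparse graphs.

## 2 Preliminaries

**Notation.** Norms are Euclidean for vectors and spectral for matrices, and $[J]=\{1,\dots,J\}$. A signal without a superscript is stacked over the nodes, and $x_{s:t}$ is stacked over time. *Energy* means squared norm. We write $X_t=\|x_{1:t}\|^2$ and take $x_0=u_0=w_0=0$.

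**Assumption 1.** For all $t$, $\|w_{1:t}\|\le h\|x_{1:t}\|$.

**Assumption 2.** $\Theta\subset\mathbb R^{d\times d}\times\mathbb R^{d\times p}$ is a nonempty compact set of stabilizable pairs. There are $M\ge1$ and $L>0$ such that $\|A\|,\|B\|\le M$ and $\|Bu\|\ge L\|u\|$ for all $(A,B)\in\Theta$ and all $u$.

Any trajectory satisfying Assumption 1 comes from a causal operator $w=\Delta(x)$ of gain at most $h$. Indeed, let $\Delta$ output $w_t$ while its input agrees with the trajectory, and zero afterwards. On a finite horizon, $\Delta$ can even be taken linear and time-varying (Poolla et al., 1994). Our lower bounds therefore only need to construct trajectories.

**Controllers and $\ell_2$-gain.** A *local controller* is any sequence of maps $u_t=\mathcal A_t(x_{1:t})$ for one plant. We assume no continuity, time invariance or computability. A *decentralized* controller assigns a local controller to each node. It is *replicated* if all nodes get the same one. A *centralized* controller sees all states. Any of these may depend on $\Theta$, $h$ and $N$.

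The *gain* of a controller is the least $G$ such that

$$\|x_{1:T}\|\le G\,\|f_{0:T-1}\|$$

for all $T$, all plants in $\Theta$, all $f$, and all $w$ satisfying Assumption 1. It is infinite if no such $G$ exists. We write $G^{\rm rep}_N\ge G^{\rm dec}_N\ge G^{\rm cen}_N$ for the infima over the three kinds of controllers.

**Two constants.** Let $\gamma_\star\ge1$ be the infimum of the gain when $N=1$ and $h=0$. Let

$$\gamma_0=\sup_{(A,B)\in\Theta}\ \inf_{K\text{ stabilizing}}\ \big\|(zI-A+BK)^{-1}\big\|_{\mathcal H_\infty}.$$

For a fixed $K$, the plants that it stabilizes with norm below a given level form an open set. Hence $\gamma_0$ is finite by compactness. Theorem 1 below shows that $\gamma_\star$ is finite.

For the fully actuated class ($p=d$, $L\le1$, all pairs within the bounds), we have $\gamma_0=1$ and $\gamma_\star\ge M^{d-1}$. The second bound follows from the argument of Chen and Hazan (2021). Take $B=I$ and a unit impulse $x_1=v_1$. For $t<d$, extend $v_1,\dots,v_t$ by an orthonormal vector $v_{t+1}$ such that $u_t\in\operatorname{span}(v_1,\dots,v_{t+1})$ and $\langle u_t,v_{t+1}\rangle\ge0$. Set $Av_t=Mv_{t+1}$ and $Av_d=0$. Then $\langle x_{t+1},v_{t+1}\rangle\ge M\langle x_t,v_t\rangle$.

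## 3 Main Algorithm and Results

Suppose $h<1/\gamma_0$, and choose $\gamma>\gamma_0$ with $h\gamma<1$. By compactness there are matrices $K_0,\dots,K_{q-1}$ such that each plant in $\Theta$ has gain below $\gamma$ under one of them. Put

$$b=M\max_{j,l}\|K_j-K_l\|,\qquad \alpha=\frac{2\gamma(1+b\sqrt N)}{1-h\gamma}.$$

The algorithm searches all $q^N$ assignments of these matrices to the nodes. Each node uses the size of its own state history as the counter of the search. The counters need not agree, because a node whose counter lags has too little energy to matter.

> **Algorithm 1: Search indexed by local energy (node $i$)**
>
> **Input:** $K_0,\dots,K_{q-1}$ and $\alpha$. For $t=1,2,\dots$:
> 1. Observe $x^i_t$. If $x^i_{1:t}=0$, play $u^i_t=0$.
> 2. Otherwise set $k=\lfloor\log_\alpha\|x^i_{1:t}\|\rfloor$ and $j=\lfloor k/q^{i-1}\rfloor\bmod q$, and play $u^i_t=-K_jx^i_t$.

**Theorem 1.** *For $h<1/\gamma_0$, Algorithm 1 has gain at most $\alpha^{q^N+1}=2^{2^{O(N)}}$.*

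Our main result shows that, as soon as the small gain bound is exceeded, both this growth and the use of different algorithms at different nodes are necessary.

**Theorem 2.** *Let $h>1/\gamma_\star$. There are $c>0$ and $N_0$, depending only on $\Theta$ and $h$, such that for all $N\ge N_0$,*

$$G^{\rm rep}_N=\infty\qquad\text{and}\qquad G^{\rm dec}_N\ge 2^{2^{cN}}.$$

Below the threshold, the small gain theorem is exact even in its constant.

**Theorem 3.** *If $h<1/\gamma_\star$, then $G^{\rm rep}_N$ and $G^{\rm dec}_N$ are at most $\gamma_\star/(1-h\gamma_\star)$ and converge to this value as $N\to\infty$. If $h=1/\gamma_\star$, both tend to infinity.*

With a known input matrix, communication does not move the threshold, but it can remove one exponential.

**Theorem 4.** *(a) If all plants in $\Theta$ have the same $B$ and $h>1/\gamma_\star$, then $G^{\rm cen}_N\ge2^{\Omega(N)}$.*

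*(b) If $B=I$ throughout $\Theta$ and $h<1$, then $G^{\rm cen}_N\le2^{O(N)}$. It suffices that each node sees its own state and the number $X_t$.*

Finally, consider a simple graph on the nodes with degrees at most $D$. Restrict the coupling to neighbors by requiring

$$\|w^i_{1:t}\|^2\le\frac{h^2}{D}\sum_{j\sim i}\|x^j_{1:t}\|^2\qquad\text{for all } i,t. \tag{2}$$

This implies Assumption 1, so the upper bounds still apply.

**Theorem 5.** *Let $\Theta=\{(a,1):|a|\le M\}$, with $0<h<1$ and $M\ge18(2D/h^2)^{200}$. Take any connected graph on $N\ge1000$ nodes whose degrees lie between $3$ and $D$. Even under (2), every decentralized controller has gain at least $2^{2^{N/50}}$, and every replicated controller has infinite gain.*

## 4 Analysis

We now prove Theorem 2. A node amplifies a disturbance when its controller is wrong about the plant, but the controller may learn from the event. The adversary spends part of the amplified energy to show other nodes equally convincing events from plants that are not their own. It thus follows a plan made before the true plants are chosen, and continues as long as enough of the planned events happen to be true.

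**Defeating one controller at any scale (see App. A.1).** The first step is a uniform version of the definition of $\gamma_\star$.

**Lemma 6.** *Let $0<\gamma<\gamma_\star$. There are a finite set $\Theta_0\subseteq\Theta$, an integer $H\ge1$ and a number $R>0$ with the following property. For every local controller $\mathcal A$, every $v\in\mathbb R^d$ and every $r>0$, there are $(A,B)\in\Theta_0$ and $\zeta=\zeta_{0:H-1}$ such that*

$$y_1=v+\zeta_0,\qquad y_{t+1}=Ay_t+B\mathcal A_t(y_{1:t})+\zeta_t \tag{3}$$

*satisfies $\|\zeta\|\le Rr$ and $\|y_{1:H}\|\ge\max(\gamma\|\zeta\|,\,r)$.*

We call $\zeta$ a *trap*. We fix one choice of plant and trap for each triple $(\mathcal A,v,r)$.

**Runs (see App. A.2).** Fix a decentralized controller of finite gain. Taking $f=w=0$ shows that each node plays zero while its states are zero. Fix also a base $\lambda\ge2$ and a number of levels $J$.

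A *run* at node $i$ is specified by a start time $\tau\in\{H,2H,\dots\}$ and a *level* $s\in[J]$. The runs of a node have increasing start times and levels, and the node is at rest until its first run.

At the start time, let $v=A'x^i_\tau+B'u^i_\tau$, where $(A',B')$ is the plant of the previous run. For the first run, let $v=0$. With $x^i_{1:\tau}$ frozen, the node's controller is a local controller of its later states. Apply Lemma 6 to it with $r^2=\lambda^s$, which gives the *plant of the run* $(A,B)$ and a trap. Continue (3) forever, with $\zeta_t=0$ for $t\ge H$. The node follows $x^i_{\tau+t}=y_t$ up to and including its next start time.

The run has energy $E=\sum_{t\ge1}\|y_t\|^2\in[\lambda^s,\infty]$ and *end level* $e=\min(\lfloor\log_\lambda E\rfloor+1,\ J+1)$. Thus

$$e>s,\qquad E\ge\lambda^{e-1},\qquad E<\lambda^e\ \text{ if } e\le J. \tag{4}$$

The run *covers* the levels $k$ with $s\le k<e$.

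None of this depends on the true plant $(A_i,B_i)$. To produce these states on the true plant, we let $w^i$ be the sum of two signals for each run. One is the trap, at times $\tau,\dots,\tau+H-1$. The other is the *mask*

$$(A-A_i)x^i_t+(B-B_i)u^i_t,$$

from time $\tau+1$ up to and including the next start time. A run is *genuine* if $(A,B)=(A_i,B_i)$, in which case its mask is zero. Otherwise it is *forged*.

**Lemma 7.** *The traps and masks of any set $\mathcal F$ of runs add up to a signal of norm at most $\kappa\,(\sum_{\mathcal F}E)^{1/2}$, where $\kappa=R+2M+2M(1+R+M)/L$.*

**Removing the clock (see App. A.3).** A forged run is expensive, so the adversary must postpone it. A controller might detect the forgery from the delay. The next lemma prevents this.

**Lemma 8.** *There is an infinite set $\mathcal T\subseteq\{H,2H,\dots\}$ with the following property. When all start times lie in $\mathcal T$, the plant and end level of a run depend only on the node's local controller and on the levels of its runs up to that one.*

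**Scheduling the runs (see App. A.4).** A *script* gives each node an increasing list of levels in $[J]$. By Lemma 8, it determines the plant and end level of every run. A script has *width* $n$ if every level in $[J]$ is covered by exactly $n$ runs. It has *gap* $g\ge1$ if the level of each run is at least $g$ above the end level of the previous run at that node. In that case, the runs covering a given level belong to distinct nodes.

**Lemma 9.** *Any $(g+1)n$ nodes admit a script of width $n$ and gap $g$.*

**Paying for the attack (see App. A.5).** Now let $h>1/\gamma_\star$. Choose $\gamma\in(1/h,\gamma_\star)$ in Lemma 6, and set

$$\lambda=2,\qquad \eta=\tfrac12(h-1/\gamma),\qquad m=|\Theta_0|,\qquad n_0=\lceil 8mR^2/\eta^2\rceil.$$

Fix an integer $g\ge1$ with $2^g\ge16m\kappa^2/\eta^2$. These constants depend only on $\Theta$ and $h$.

**Lemma 10.** *Suppose a script on nodes $1,\dots,N-1$ has width $n\ge n_0$ and gap $g$. Suppose also that every level in $[J]$ is covered by at least $n/(2m)$ genuine runs. Then the gain is at least $2^{J/2}$.*

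**Choosing the plants.** The true plants are chosen last.

*Proof of Theorem 2.* Take a decentralized controller of finite gain. Put

$$n=\lfloor (N-1)/(g+1)\rfloor,\qquad J=\lfloor\tfrac12\exp(n/(8m))\rfloor,$$

with $N$ large enough that $n\ge n_0$ and $J\ge1$. Take the script of Lemma 9, and then draw the true plants independently and uniformly from $\Theta_0$.

The number of genuine runs covering a given level is binomial with parameters $n$ and $1/m$. By the Chernoff bound, it is below $n/(2m)$ with probability at most $\exp(-n/(8m))$. By a union bound over the levels, some choice of plants satisfies Lemma 10. The gain is therefore at least $2^{J/2}$, which exceeds $2^{2^{cN}}$ for a suitable $c>0$ and all large $N$.

Now suppose that a replicated controller has finite gain and $N>m(g+1)n_0$. Form $m$ groups of $(g+1)n_0$ nodes among $1,\dots,N-1$, and give each group a different plant from $\Theta_0$. For any $J$, take a script of width $n_0$ and gap $g$ on one group and copy it to the others.

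By Lemma 8, the $m$ copies of a run have the same plant and end level. Exactly one of them is genuine. Lemma 10 applies with $n=mn_0$, so the gain is at least $2^{J/2}$ for every $J$. This is a contradiction. ∎

## 5 Conclusions

Robustness beyond the small gain theorem does not compose. The best margin that one deterministic algorithm can keep in large networks is exactly $1/\gamma_\star$. To go further without communication, the nodes must run different algorithms and accept a doubly exponential gain.

Several questions remain open. Our lower bounds use couplings with long memory, which Assumption 1 and the small gain theorem both allow. We do not know the optimal gain under the pointwise bound $\|w_t\|\le h\|x_t\|$, or for randomized controllers whose coins are hidden from the coupling. The constants in Theorem 2 come from compactness and are not explicit. Theorem 5 does not cover paths or cycles.

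## Appendix A. Full Analysis of the Lower Bound

### A.1 Proof of Lemma 6

Fix $\gamma'\in(\gamma,\gamma_\star)$, and first let $v=0$. Let $\mathcal X$ be the set of all maps from nonempty finite state sequences to the one-point compactification $\mathbb R^p\cup\{\infty\}$. It is compact in the product topology. Local controllers are the points of $\mathcal X$ that never take the value $\infty$.

We claim that for each $\mathcal A\in\mathcal X$ there are a neighborhood $U$, a plant, a horizon $T$ and numbers $\varepsilon,C>0$ such that every local controller in $U$ has a trajectory (3) of that plant with

$$\|\zeta_{0:T-1}\|\le C,\qquad \|y_{1:T}\|\ge\max(\gamma'\|\zeta_{0:T-1}\|,\ \varepsilon). \tag{5}$$

**Case 1: $\mathcal A$ is a local controller.** Its gain exceeds $\gamma'$, so some plant and trajectory satisfy $\|y_{1:T}\|>\gamma'\|\zeta_{0:T-1}\|$. Keep the states $y_{1:T}$ fixed. Under another controller $\mathcal A'$, they are produced by $\zeta_0=y_1$ and $\zeta_t=y_{t+1}-Ay_t-B\mathcal A'_t(y_{1:t})$. This disturbance depends continuously on finitely many values of $\mathcal A'$, so (5) holds near $\mathcal A$.

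**Case 2: $\mathcal A$ takes the value $\infty$.** Let $y_{1:t}$ be a shortest sequence on which it does, and take any plant. The values of $\mathcal A$ on the proper prefixes are finite. Hence, near $\mathcal A$, the states $y_{1:t}$ are produced by a disturbance of norm at most some $C$. Put $\zeta_t=0$. On a smaller neighborhood, $u_t$ is so large that

$$\|y_{t+1}\|\ge L\|u_t\|-M\|y_t\|\ge\gamma'C+1.$$

This proves the claim.

Take a finite subcover, and pad the disturbances with zeros. This gives a finite set $\Theta_0$, a common horizon $H$, and common $\varepsilon,C$ in (5).

Now let $v$ be arbitrary, and put $\varepsilon'=\varepsilon\min(1,\,1/\gamma-1/\gamma')$. If $\|v\|\ge\varepsilon'$, take $\zeta=0$ and any plant in $\Theta_0$. Otherwise take the trajectory from (5) and subtract $v$ from $\zeta_0$. The new disturbance has norm at most $C+\varepsilon'$, and also at most

$$\|y_{1:H}\|/\gamma'+\varepsilon'\le\|y_{1:H}\|/\gamma.$$

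This proves the lemma for $r=\varepsilon'$, with $R=(C+\varepsilon')/\varepsilon'$.

For general $r$, let $\sigma=r/\varepsilon'$. Apply the case just proved to $v/\sigma$ and the controller $y\mapsto\mathcal A(\sigma y)/\sigma$, and multiply the trajectory by $\sigma$. ∎

### A.2 Proof of Lemma 7

Consider one run of finite energy, and let $u$ be the inputs along its infinite sequence $y$. Since $r^2\le E$, the trap has norm at most $R\sqrt E$. From $L\|u_t\|\le\|y_{t+1}-Ay_t-\zeta_t\|$ we get $\|u\|\le(1+M+R)\sqrt E/L$.

The mask is a truncation of $(A-A_i)y+(B-B_i)u$, so its norm is at most $(\kappa-R)\sqrt E$. Traps of different runs occupy disjoint sets of (node, time) pairs, and so do masks. Sum the squares within each family and apply the triangle inequality. ∎

### A.3 Proof of Lemma 8

Fix a node and levels $s_1<\dots<s_j$ in $[J]$. Color each set of start times $\tau_1<\dots<\tau_j$ by the plant and end level of the last run. There are finitely many colors.

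Ramsey's theorem states that, for any finite coloring of the $j$-element subsets of an infinite set, some infinite subset has all its $j$-element subsets of one color. There are finitely many choices of node and levels. Apply the theorem to each in turn, passing to a smaller infinite set each time. Nodes with the same local controller have the same colorings, and therefore end with the same colors. ∎

### A.4 Proof of Lemma 9

We treat $k=1,\dots,J$ in order. Assume that all runs assigned so far have level below $k$, and that each earlier level is covered exactly $n$ times.

An assigned run that covers $k$ also covers $k-1$, so there are at most $n$ such runs. An assigned run with $e>k-g$ covers one of $k-g,\dots,k-1$, so there are at most $gn$ of those. At least $n$ nodes therefore have no run with $e>k-g$. Assign runs of level $k$ to as many of these nodes as are needed to cover $k$ exactly $n$ times. ∎

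### A.5 Proof of Lemma 10

Let $\rho=n/(8m)$. The only external disturbance is an impulse at node $N$ with $\|f_0\|^2=2\rho$. From time $1$ on, we proceed in stages $k=1,\dots,J$. Runs are started one at a time, at increasing times in $\mathcal T$. Stage $k$ has three steps.

1. Start the forged runs with end level $e=k-g$.
2. Start the genuine runs with level $s=k$.
3. Wait until each genuine run covering $k$ has produced state energy at least $2^{k-1}$.

**The stages are well defined.** A run is started in stage $s$ or $e+g$. The next run at the same node has level $s'\ge e+g$, and is started in stage $s'$ or later. The two stages coincide only if the first run is forged and the second is genuine. So each node starts its runs in script order, and Lemma 8 applies.

A genuine run covering $k$ has started by step 3 of stage $k$. It has not been interrupted, because $s'>k$. Its energy is at least $2^k$ by (4), so step 3 ends in finite time.

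**The energy grows.** We have $X_t\ge\rho2^k$ throughout stage $k$. For $k=1$ this follows from the impulse. At the end of stage $k$, step 3 gives

$$X_t\ge\frac{n}{2m}2^{k-1}=\rho2^{k+1}.$$

In particular, the final energy is at least $2^J\|f_0\|^2$.

**The coupling is admissible.** Let $t$ lie in stage $k$. Split $w_{1:t}$ into three parts.

- *Genuine traps with $\tau+H\le t$.* Each has norm at most $\|x^i_{\tau+1:\tau+H}\|/\gamma$. These segments are disjoint parts of $x_{1:t}$, so the total norm is at most $\sqrt{X_t}/\gamma$.
- *A genuine trap with $\tau\le t<\tau+H$.* There is at most one. Its norm is at most $R2^{k/2}\le R\sqrt{X_t/\rho}\le\eta\sqrt{X_t}$, since $n\ge n_0$.
- *Traps and masks of forged runs.* Those started so far have $e\le k-g$. At most $n$ runs have a given end level $e$, since all of them cover $e-1$. By (4), their energies sum to at most $n2^{k-g+1}\le16m2^{-g}X_t$. By Lemma 7 and the choice of $g$, this part has norm at most $\eta\sqrt{X_t}$.

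Hence $\|w_{1:t}\|\le(1/\gamma+2\eta)\sqrt{X_t}=h\|x_{1:t}\|$. ∎

## Appendix B. The Algorithm and the Small Gain Regime

### B.1 Proof of Theorem 1

Fix $T$ and let $F=\|f_{0:T-1}\|$. If $F=0$, all states up to time $T$ vanish by induction. So assume $F>0$.

Let $K_{j_i}$ give gain below $\gamma$ on plant $i$. Among any $q^N$ consecutive integers there is a $k$ with $\lfloor k/q^{i-1}\rfloor\bmod q=j_i$ for all $i$. Choose such a $k$ with $F\le\alpha^k<\alpha^{q^N}F$.

Suppose that $t\le T$ is the first time with $\|x_{1:t}\|\ge\alpha^{k+1}$. At a time $s<t$, node $i$ can use a matrix $K_j\ne K_{j_i}$ only if $\|x^i_{1:s}\|<\alpha^k$. We may therefore view it as always using $K_{j_i}$, subject to an extra disturbance $B_i(K_{j_i}-K_j)x^i_s$ of total norm at most $b\alpha^k$. Consequently

$$\|x_{1:t}\|\le\gamma\big(F+h\|x_{1:t}\|+b\sqrt N\alpha^k\big).$$

This gives $\|x_{1:t}\|\le\alpha^{k+1}/2$, a contradiction. So $\|x_{1:T}\|<\alpha^{k+1}\le\alpha^{q^N+1}F$. ∎

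### B.2 Proof of Theorem 3

If $h<1/\gamma_\star$, replicate a local controller of gain at most $\gamma$, where $\gamma>\gamma_\star$ and $h\gamma<1$. Then

$$\|x_{1:T}\|\le\gamma(\|f_{0:T-1}\|+h\|x_{1:T}\|).$$

Letting $\gamma\downarrow\gamma_\star$ gives the upper bound.

For the lower bound, let $h\le1/\gamma_\star$ and $0<\gamma<\gamma_\star$, and take a decentralized controller of finite gain $G$. Apply an impulse of norm $\gamma R$ to node $N$ at time $0$. For each $i<N$, apply to node $i$ at time $iH$ the trap with $v=0$ and $r=1$. Let the plant of that trap be the node's true plant.

Let $\zeta$ be the sum of these traps. At most one trap is unfinished at any time, and node $N$ has energy at least $\gamma^2R^2$. Hence $\|\zeta_{1:t}\|^2\le X_t/\gamma^2$ for all $t\ge1$.

For $t\ge1$ set $w_t=h\gamma\zeta_t$ and $f_t=(1-h\gamma)\zeta_t$. Assumption 1 holds. At $T=NH$ we have $X_T\ge N-1$, so

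$$G^{-2}\le\frac{\|f_{0:T-1}\|^2}{X_T}\le\Big(\frac1\gamma-h\Big)^2+\frac{\gamma^2R^2}{N-1}.$$

Let $N\to\infty$, and then $\gamma\uparrow\gamma_\star$. ∎

## Appendix C. Centralized Control

### C.1 Proof of Theorem 4(a)

Choose $\gamma\in(1/h,\gamma_\star)$ in Lemma 6, and put

$$\eta=\tfrac12(h-1/\gamma),\qquad \varepsilon=\min\big(1,\eta^2/(4M^2)\big),\qquad J=\lfloor\varepsilon N/(16H)\rfloor.$$

Fix $(A_0,B)\in\Theta$ and apply a unit impulse at time $0$. Each node follows $x^i_{t+1}=A_0x^i_t+Bu^i_t$ until it is selected.

At each time $\tau=H,2H,\dots,JH$ we select a new node $i$. The other nodes follow fixed recursions during the next $H$ steps, so the centralized controller acts on node $i$ as a local controller. Apply Lemma 6 with $v=A_0x^i_\tau+Bu^i_\tau$ and $r=\eta\sqrt{X_\tau}/R$. Declare the plant of the trap to be the true plant of node $i$, and leave the node undisturbed after the trap. Nodes that are never selected have true plant $(A_0,B)$.

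Each trap multiplies the energy by at least $1+\eta^2/R^2$. So the gain is $2^{\Omega(N)}$, provided that Assumption 1 holds.

As in App. A.5, the traps contribute at most $(1/\gamma+\eta)\sqrt{X_t}$ to $\|w_{1:t}\|$. The rest of $w$ consists of the masks $(A_0-A_i)x^i_t$, applied to each selected node up to its selection time. Let $p_{it}=\|x^i_t\|^2/\|x_t\|^2$, or $0$ if $x_t=0$. Let $\ell_t$ be the sum of $p_{it}$ over the nodes selected at times $\tau\ge t$. If every $\ell_t\le\varepsilon$, the masks contribute at most $2M\sqrt{\varepsilon X_t}\le\eta\sqrt{X_t}$, as required.

We select the nodes so that this holds. Let $\ell_t$ count the selections made so far. Maintain a number $\beta>\max_t\ell_t$, initially $\varepsilon/2$, and the potential

$$\Phi=\sum_{t\le\tau}\frac1{\beta-\ell_t}.$$

Before each selection, $H$ new terms enter, each at most $2/\varepsilon$. We show that a selection need not increase $\Phi$. It follows inductively that $\Phi\le2HJ/\varepsilon\le N/8$.

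At a selection, first raise $\beta$ by $8/N$. Write $a_t=\beta-\ell_t$ for the new gaps, and let $Q=\sum_ta_t^{-2}$. Raising $\beta$ lowers $\Phi$ by at least $8Q/N$. Since $\sum_ip_{it}\le1$:

- fewer than $N/4$ nodes have $\sum_tp_{it}/a_t>1/2$;
- fewer than $N/4$ nodes have $\sum_tp_{it}/a_t^2>4Q/N$.

Fewer than $N/2$ nodes have been used, so we can select a new node outside both sets. It has $p_{it}\le a_t/2$ for all $t$. The gaps therefore stay positive, and $\Phi$ rises by at most $2\sum_tp_{it}/a_t^2\le8Q/N$.

At the end, $\ell_t<\beta\le\varepsilon/2+8J/N\le\varepsilon$. ∎

### C.2 Proof of Theorem 4(b)

We use the classical normalized gradient method (see Ioannou and Sun, 1996), with a normalizer shared by all nodes. Let $\eta=(1-h)/3$, and let $\Pi$ be the Frobenius projection onto $\{\|A\|\le M\}$. Starting from $\hat A^i_0=0$, set

$$u^i_t=-\hat A^i_tx^i_t,\qquad \hat A^i_{t+1}=\Pi\Big(\hat A^i_t+\eta\,\frac{x^i_{t+1}(x^i_t)^\top}{X_{t+1}}\Big),$$

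with no update while $X_{t+1}=0$.

Let $z=w+f$ and $V_t=\sum_i\|A_i-\hat A^i_t\|_F^2\le4M^2dN$. Since $(A_i-\hat A^i_t)x^i_t=x^i_{t+1}-z^i_t$,

$$V_{t+1}-V_t\le\frac{-2\eta\langle x_{t+1},x_{t+1}-z_t\rangle+\eta^2\|x_{t+1}\|^2}{X_{t+1}}\le\eta\,\frac{\|z_t\|^2-(1-\eta)\|x_{t+1}\|^2}{X_{t+1}}. \tag{6}$$

Let $F=\|f_{0:T-1}\|$. We may assume $X_T>F^2/\eta^2$. Let $s$ be the first time with $X_{s+1}>F^2/\eta^2$, and put $S=\sum_{t=s}^{T-1}\|x_{t+1}\|^2/X_{t+1}$. For $s\le t<T$,

$$\|z_{s:t}\|^2\le(h+\eta)^2X_{t+1}\le(1-2\eta)X_{t+1}.$$

The weights $1/X_{t+1}$ are nonincreasing, so summation by parts gives

$$\sum_{t=s}^{T-1}\frac{\|z_t\|^2}{X_{t+1}}\le1+(1-2\eta)S.$$

Summing (6) now yields $\eta^2S\le4M^2dN+1$.

Finally, $\|x_{t+1}\|\le2M\|x_t\|+h\sqrt{X_t}+F$, which implies $X_{t+1}\le10M^2\max(X_t,F^2/\eta^2)$. Therefore $X_{s+1}\le10M^2F^2/\eta^2$, and

$$\ln\frac{X_T}{X_{s+1}}\le\sum_{t=s+1}^{T-1}\frac{\|x_{t+1}\|^2}{X_t}\le10M^2S.$$

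The gain is at most $\exp\big(O(NdM^4/(1-h)^2)\big)$. ∎

## Appendix D. Sparse Networks

We prove Theorem 5. Fix a decentralized controller that has finite gain under (2), and put $\beta=h^2/(2D)$.

**Step 1: An explicit trap.** The conclusion of Lemma 6 holds with the two plants $a=\pm M$, and with $H=2$, $R=1/M$, $\gamma=M$. Take $\zeta_1=0$, and take $\zeta_0=\pm r/M$ with the sign of $v$. Then choose $a$ so that $ay_1$ has the sign of $u_1$. This gives $|y_2|\ge M|y_1|\ge r$.

Define runs with this trap, and use $\lambda=M$ and $g=4$. Lemmas 8 and 9 apply unchanged.

Suppose a node has started only genuine runs with $s\le\ell$ and forged runs with $e\le\ell-4$, where $\ell\le J$. Its runs have distinct levels and distinct end levels. So its traps have total energy at most $2M^{\ell-2}$, and its masks have total energy at most $4M^2\cdot2M^{\ell-4}$. Hence

$$\|w^i\|^2\le(\sqrt2+\sqrt8)^2M^{\ell-2}=18M^{\ell-2}. \tag{7}$$

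**Step 2: Dividing the graph.** Every connected simple graph on $N$ vertices with minimum degree at least three has a spanning tree with at least $N/4$ leaves (Kleitman and West, 1991). The leaves will perform the runs. The other vertices form a subtree, and we call them *relays*.

Root the subtree of relays. While its height is at least $99$, remove the full subtree of the 99th ancestor of a deepest vertex. Together with what remains, this divides the relays into $P\le1+N/100$ connected *pieces* of diameter at most $198$.

Attach each leaf to the piece of its neighbor in the tree. If a piece has $W$ leaves, give them a script of width $\lfloor W/5\rfloor$ and gap $4$. These widths sum to at least $N/20-P$.

**Step 3: Moving energy.** Suppose a neighbor of relay $i$ has energy at least $Y$, while $i$ has energy below $\beta Y$. Apply $w^i_t=\pm\sqrt{\beta Y}$, with the sign of $a_ix^i_t+u^i_t$. This raises the energy of $i$ to at least $\beta Y$.

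Each such pulse adds at least its own energy to the state. So the earlier pulses at $i$ have total energy below $\beta Y$, and $\|w^i_{1:t}\|^2\le2\beta Y$, which respects (2). By repeating this step, a node of energy $Y$ adjacent to a piece can give every relay of that piece energy at least $\beta^{199}Y$.

**Step 4: The attack.** Let $Y_\ell=9M^{\ell-2}/\beta$. Each piece has a counter $\ell$, and we maintain that all its relays have energy at least $Y_\ell$. An impulse with $\|f_0\|^2\le NY_1$ establishes this for $\ell=1$.

Whenever a counter takes a new value $\ell\le J$, start that piece's forged runs with $e=\ell-4$, and then its genuine runs with $s=\ell$. All start times are increasing elements of $\mathcal T$. As in App. A.5, each leaf starts its runs in script order. By (7), its disturbance has energy at most $2\beta Y_\ell$, so (2) holds.

A counter can be raised from $\ell$ to $\ell+1$ in either of two situations.

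1. A genuine run of the piece covers $\ell$. Wait until it has produced energy $M^\ell/2$, and apply Step 3. This suffices because $M\ge18\beta^{-200}$ gives $\beta^{199}M^\ell/2\ge Y_{\ell+1}$.
2. An adjacent piece has counter at least $\ell+2$. Apply Step 3, using $\beta^{199}Y_{\ell+2}\ge Y_{\ell+1}$.

Continue until some counter reaches $J+1$ or neither rule applies. In the first case, the squared gain is at least $Y_{J+1}/(NY_1)=M^J/N$.

**Step 5: Choosing the plants.** Let $J=\lfloor2^{N/50}\rfloor$, and draw the $a_i$ independently and uniformly from $\{\pm M\}$.

Suppose the attack stops early. Then the counters lie in $[J]$ and differ by at most one on adjacent pieces. Moreover, in each piece, all runs covering its counter are forged.

There are at most $J3^{P}$ such vectors of counters. For each fixed vector, the last condition has probability at most $2^{P-N/20}$. So the probability of stopping early is at most

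$$J\,6^P\,2^{-N/20}\le6\cdot2^{-0.004N}<1.$$

For some choice of plants, the gain is therefore at least $M^{J/2}/\sqrt N\ge2^{J+1}\ge2^{2^{N/50}}$.

For a replicated controller, note that some piece has at least ten leaves, because $N/4\ge10P$. Give five of them $a=M$ and five of them $a=-M$. Use the same script of width one and gap four on both groups, and no other runs. Every level is then covered by a genuine run, so rule 1 always applies to this piece. The squared gain is at least $M^J/N$ for every $J$, which contradicts finite gain. ∎
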